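# The Price of Anytime Feasibility in Constrained Online Convex Optimization Is $\kappa d^{5/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in $\mathbb R^d$ under an unknown convex constraint $g(x)\le0$. The constraint must hold in every round, and its value and a subgradient are revealed only at the played actions. Hutchinson and Alizadeh (2025) showed that $O(\sqrt T)$ regret is possible in this model. With the best tuning their bound is $O(\kappa^{3/2}\sqrt T)$, where $\kappa$ is the Slater condition number of the constraint. We prove that the minimax regret is
$$\widetilde\Theta\Big(\sqrt T+\min\{\sqrt{\kappa T},\ \kappa d^{5/4}\}\Big)\qquad\text{for all }T\ge\kappa d^2 .$$
Thus, over long horizons, the price of anytime feasibility is additive, linear in $\kappa$, and superlinear in the dimension. Cumulative feasibility under the same feedback costs only $\widetilde O(\kappa d)$. The lower bound uses linear costs and one explicit constraint with a well-rounded feasible set. It measures the cost of certifying actions before they are played.

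## 1 Introduction

In online convex optimization (OCO), a player selects actions $x_1,\dots,x_T$ from a convex set $\mathcal X$, and an adversary answers each with a convex cost $f_t$ (Zinkevich, 2003). Performance is measured by
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

Suppose that $\mathcal X=\{x:g(x)\le0\}$ and that the player sees only $g(x_t)$ and a subgradient at $x_t$. Early algorithms for this feedback model guarantee *cumulative* feasibility, $\sum_tg(x_t)\le0$ (Mahdavi et al., 2012). Using Polyak feasibility steps, Hutchinson and Alizadeh (2025) obtained *anytime* feasibility, $g(x_t)\le0$ for all $t$, with $O(\sqrt T)$ regret. They point out that their bound depends heavily on the conditioning of $g$. They also stress that their algorithm, unlike separation-oracle methods, never queries a point that it does not play.

We ask how much regret is unavoidable when every query must be a feasible action. Table 1 gives the answer. The condition number $\kappa$ can be removed from the $\sqrt T$ term, but an additive term $\kappa d^{5/4}$ remains. This separates the two notions of feasibility polynomially. For example, if $d=T^{1/3}$ and $\kappa=T^{1/6}$, then cumulative feasibility allows regret $\widetilde O(T^{1/2})$, while the minimax regret under anytime feasibility is $\widetilde\Theta(T^{7/12})$.

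**Table 1.** Regret under the assumptions of Section 2. The entry marked * uses the tuning in Remark 1.

| Reference | Regret | Feasibility | Constraint queries per round |
|---|---|---|---|
| Mhammedi (2024) | $\widetilde O(\sqrt{dT}+\kappa d)$ | anytime | $\widetilde O(1)$ arbitrary points |
| Hutchinson and Alizadeh (2025)* | $O(\kappa^{3/2}\sqrt T)$ | anytime | played action |
| **Theorem 1** | $\widetilde\Omega(\min\{\sqrt{\kappa T},\kappa d^{5/4}\})$ | anytime | played action |
| **Theorem 2(a)** | $7\sqrt T+\widetilde O(\kappa d^{5/4})$ | anytime | played action |
| **Theorem 2(b)** | $\widetilde O(\sqrt{\kappa T}+\kappa d)$ | anytime | played action |
| Proposition 1 | $O(\sqrt T+\kappa d\log T)$ | cumulative | played action |

The exponent $5/4$ has an informal explanation. The adversary makes the player follow a random walk with $\delta^{-2}$ steps of length $\delta$ on the boundary of $\mathcal X$. The player has two options.

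- It can certify each step as it comes. This costs $\kappa\delta$ per step and $\kappa/\delta$ in total.
- It can certify a whole ball of radius $\delta$ in advance, at cost $\kappa\delta d^{3/2}$. The adversary can make this ball useless about $d$ times, so the total is $\kappa\delta d^{5/2}$.

The two totals agree at $\delta=d^{-5/4}$.

### 1.1 Related Work

#### 1.1.1 Constrained OCO

Long-term constraints were introduced by Mahdavi et al. (2012), and Yu et al. (2017) obtained $O(\sqrt T)$ regret and cumulative violation. The closest work to ours is Hutchinson and Alizadeh (2025), whose model we adopt. Zhang (2026) made their bound data-dependent without changing its worst-case order. We know of no earlier lower bound that exploits the restriction of queries to feasible played actions in this model.

#### 1.1.2 Projection-free OCO

Suppose that a separation oracle may be called at arbitrary points. Then regret $O(\kappa\sqrt T)$ is attainable (Mhammedi, 2022; Garber and Kretzu, 2022), and so is $\widetilde O(\sqrt{dT}+\kappa d)$ (Mhammedi, 2024). There $\kappa$ denotes the asphericity of $\mathcal X$, which is at most our $\kappa$. Our hard feasible set has asphericity at most $3$, so it is easy for these methods.

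For linear optimization oracles, Aggarwal (2026) and Weibel et al. (2026) proved tight lower bounds in high dimension. Our proof shares two devices with Aggarwal's. One confines a feasible player to a convex hull by indistinguishability (see also Sridharan and Yoo, 2024). The other uses a fresh block of coordinates in each phase to devalue old points.

#### 1.1.3 Convex Geometry and Cutting Planes

A curve whose convex hull contains the unit ball of $\mathbb R^d$ has length $\Omega(d^{3/2})$. This is due to Nazarov (see Ghomi and Wenk, 2022), and Bansal et al. (2022) proved it up to logarithms. The cross-polytope attains this order (Antoniadis et al., 2021). These results are the origin of our factor $d^{3/2}$. Our player can jump within its hull instead of following a curve, so we prove the bound we need directly.

Our algorithm uses several known ideas:

- continuous exponential weights (Bubeck and Eldan, 2015; van der Hoeven et al., 2018);
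- cuts near the center of gravity (Bertsimas and Vempala, 2004);
- radial retraction (Mhammedi, 2022);
- Lipschitz expansion of a safe set (Sui et al., 2015).

Its new part is a schedule of certifications that is paid for by negative terms in the regret.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $e_i$ for the standard basis vectors. For a matrix $M\succ0$, let $\|v\|_M^2=v^\top Mv$. For an ellipsoid $E$ centered at the origin, $\|\cdot\|_E$ is the norm with unit ball $E$. Logarithms are natural unless a base is shown. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(\kappa dT)$.

### 1.3 Overview

Section 2 states the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Appendix A treats cumulative feasibility, and Appendix B contains two deferred proofs.

## 2 Problem Setup

**Online Convex Optimization.** In round $t$ the player chooses $x_t\in\mathbb R^d$. The adversary sees $x_t$ and then reveals $f_t$. Our algorithms use only a subgradient $\ell_t\in\partial f_t(x_t)$.

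**Assumption 1.** Every $f_t:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

**Functional Constraints.** A function $g$ is fixed in advance and is unknown to the player. After playing $x_t$, the player receives $g(x_t)$ and some $s_t\in\partial g(x_t)$. The player knows $T$, $d$ and a number $\kappa\ge1$. Throughout, $r=1/\kappa$.

**Assumption 2.** The function $g:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, $g(0)\le-r$, and $\mathcal X=\{g\le0\}\subseteq\mathbb B$.

The unit constants are a normalization. Suppose the Lipschitz constants are $G_f$ and $G_g$, and $\mathcal X$ lies within distance $R$ of a known point where $g\le-\alpha$. Then $\kappa=G_gR/\alpha$, and all regret bounds are multiplied by $G_fR$.

A possibly randomized player is *anytime feasible* if, for every $g$ and every adversary satisfying these assumptions, almost surely $g(x_t)\le0$ for all $t$. Let $V(T,d,\kappa)$ be the infimum over such players of the worst-case expected regret.

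**Remark 1.** By Appendix C.1 of Hutchinson and Alizadeh (2025), Assumption 2 implies their subgradient lower bound with $\epsilon=r/2$ and $\sigma=r/4$. Our lower bound therefore applies in their setting with $G_g/\sigma=4\kappa$. To ensure feasibility, their Theorem 1 takes a tightening of order $\eta\kappa^2$, where $\eta$ is the step size. The regret is then $O(1/\eta+\eta\kappa^3T)$, which is $O(\kappa^{3/2}\sqrt T)$ for the best $\eta$.

## 3 Lower Bound

In this section let $\Lambda=\log(\kappa d)$, and assume $T\ge\kappa\ge20$ and $d\ge10^4\Lambda$. We regard $x_0=0$ as an action played before the game.

### 3.1 Description

**The Constraint.** Set
$$k=\Big\lfloor\frac d{10^4\Lambda}\Big\rfloor,\qquad J=\lceil24\Lambda\rceil,\qquad n=d-1-kJ\ge\frac d2,\qquad D=\frac1{2\sqrt k}.$$
Write $x=(h,a,z)$ with $h\in\mathbb R$, $a=(a^1,\dots,a^k)\in(\mathbb R^J)^k$ and $z\in\mathbb R^n$. Let $Q=\{a:\|a^i\|\le D\text{ for all }i\}$, and define
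$$g_0(x)=r\max\big\{2h+2\operatorname{dist}(a,Q)-1,\ \|x\|-1\big\}.$$
This function satisfies Assumption 2. Its feasible set $\mathcal X_0$ contains $\frac13\mathbb B$. It also contains every point $(\frac12,a,z)$ with $a\in Q$ and $\|z\|\le\frac12$.

**Nearly Orthogonal Directions.** The adversary uses the following standard fact.

**Fact 1.** *Given at most $\kappa d^3$ vectors and a subspace $U$ of dimension $p\ge1$, there is a unit vector $\theta\in U$ with $|\theta^\top y|\le\sqrt{6\Lambda/p}\,\|\Pi_Uy\|$ for each given vector $y$. Here $\Pi_U$ is the orthogonal projection onto $U$.*

Indeed, a uniformly random unit $\theta\in U$ satisfies $\Pr(|\theta^\top y|>\varepsilon\|\Pi_Uy\|)\le2e^{-p\varepsilon^2/2}$ (Ball, 1997, Lemma 2.2). A union bound applies because $2\kappa d^3e^{-3\Lambda}<1$.

**The Target.** Set
$$b=\Big\lfloor\frac\kappa{10}\Big\rfloor,\qquad m_0=\Big\lfloor\frac{n\sqrt k}8\Big\rfloor,\qquad N=\min\Big\{km_0,\Big\lfloor\frac T\kappa\Big\rfloor\Big\},\qquad w=\frac1{12\sqrt N}.$$
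Divide the first $bN$ rounds into $N$ *blocks* of $b$ rounds. Group consecutive blocks into at most $k$ *phases*, each with at most $m_0$ blocks. Since $bN+1\le\kappa d^3$, Fact 1 can always be applied with one vector per past action.

The adversary maintains a target $(\frac12,\bar a,\bar z)$, which starts at $(\frac12,0,0)$. All signs below are independent and uniform. Choices among several admissible vectors are made lexicographically.

*At the start of phase $i$*, the adversary uses Fact 1 to find a unit $v\in\mathbb R^J$ such that
$$|v^\top a_s^i|\le\tfrac12\|a_s^i\|\quad\text{for all earlier actions }x_s=(h_s,a_s,z_s).\tag{1}$$
It multiplies $v$ by a random sign and changes $\bar a^i$ from $0$ to $Dv$. Let $z^\circ$ be the current value of $\bar z$. For this phase, define
$$\phi(x)=\tfrac12-h+D-v^\top a^i,\qquad\pi(x)=\frac{z-z^\circ}{w+\phi(x)}.$$
We show in (2) that $\phi\ge0$ on $\mathcal X_0$.

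*At the start of each block*, call a unit vector $\theta\in\mathbb R^n$ *unexplored* if

- $\theta$ is orthogonal to $\bar z$ and $z^\circ$, and
- $|\theta^\top\pi(x_s)|\le1$ for all earlier actions $x_s$, including those of earlier phases.

The adversary takes an unexplored $\theta$ if one exists, and otherwise any unit $\theta\perp\bar z$. It then replaces $\bar z$ by $\bar z\pm6w\theta$, with a random sign.

**The Costs.** Let $u_t$ be the target during round $t\le bN$. The cost is $f_t(x)=\ell_t^\top x$, where
$$\ell_t=\frac{x_t-u_t}{\|x_t-u_t\|},$$
and $\ell_t=0$ if $x_t=u_t$. All later costs are zero. To define the adversary on every history, we also let all costs be zero once an action leaves $\mathcal X_0$.

### 3.2 Guarantees

**Theorem 1.** *Let $T\ge\kappa\ge20$ and $d\ge10^4\log(\kappa d)$. On the constraint $g_0$ and against the adversary above, every anytime feasible player has*
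$$\mathbb E\,\mathrm{Reg}_T\ \ge\ \frac{\kappa\sqrt N}{240}\ \ge\ c\,\min\Big\{\sqrt{\kappa T},\ \frac{\kappa d^{5/4}}{\log^{3/4}(\kappa d)}\Big\},$$
*where $c>0$ is an absolute constant. For a deterministic player, the bound holds for some fixed sequence of linear costs.*

**Remark 2.** The function $g_0$ does not depend on the player. A player who is promised that $g=g_0$ can use projected gradient descent and obtain $O(\sqrt T)$ regret. The extra regret in Theorem 1 comes entirely from having to stay feasible for the other constraints that are consistent with the feedback.

### 3.3 Regret Analysis

The proof reduces regret to the distance between the actions and the target. The following lemma, proved in Section 3.4, bounds that distance.

**Lemma 1.** *Almost surely, every phase with $m$ blocks satisfies $\sum_{t\in\mathrm{phase}}\|x_t-u_t\|\ge bmw$.*

*Proof of Theorem 1.* Let $u^\star$ be the final target. Each increment of $\bar z$ is orthogonal to its current value, so at the end $\|\bar z\|=6w\sqrt N=\frac12$. Also $\bar a\in Q$. Hence $u^\star\in\mathcal X_0$.

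Condition on the player's randomness and on the signs drawn up to round $t$. This determines $x_t$, $u_t$ and $\ell_t$. Every later increment of the target is a fresh sign times a vector chosen before that sign is drawn. Therefore $\mathbb E\,\ell_t^\top(u^\star-u_t)=0$, and
$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_{t\le bN}\ell_t^\top(x_t-u^\star)=\mathbb E\sum_{t\le bN}\|x_t-u_t\|\ge bNw\ge\frac{\kappa\sqrt N}{240}.$$
The last two steps use Lemma 1 and $b\ge\kappa/20$.

The second inequality of the theorem holds because $km_0=\Omega(d^{5/2}/\Lambda^{3/2})$ and $\lfloor T/\kappa\rfloor\ge T/(2\kappa)$. For a deterministic player, fix signs for which the regret is at least its mean, and use the resulting cost sequence. ∎

### 3.4 Feasibility Analysis

We first identify where a feasible player may play. The oracle returns the subgradient of minimum norm.

**Lemma 2.** *Let $g$ satisfy Assumption 2. Fix an adversary that responds only to the actions and its own randomness. An anytime feasible player almost surely satisfies, for all $t$,*
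$$x_t\in C_t:=\operatorname{conv}\bigcup_{0\le s<t}\big(x_s+|g(x_s)|\,\mathbb B\big).$$

*Proof.* For rational $p\in\mathbb B$ and rational $\beta\ge r$, the function $g_{p,\beta}(x)=\max\{g(x),p^\top x-\beta\}$ satisfies Assumption 2. Run the game on $g$ and on all of these countably many functions with the same randomness. Almost surely every one of these runs is feasible.

On this event, suppose that $x_t\notin C_t$ in the run on $g$. Strict separation gives a unit vector $p$ and a number $\beta$ with
$$p^\top x_s-g(x_s)<\beta<p^\top x_t\qquad(0\le s<t).$$
The inequalities are strict, so we can perturb to a rational $p\in\mathbb B$ and a rational $\beta$. The case $s=0$ gives $\beta>r$.

The functions $g_{p,\beta}$ and $g$ agree on a neighborhood of each of $x_1,\dots,x_{t-1}$. By induction on the round, the run on $g_{p,\beta}$ produces the same actions up to and including $x_t$. But $g_{p,\beta}(x_t)>0$, which is a contradiction. ∎

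Now fix phase $i$. The function $\phi$ is affine and $\sqrt2$-Lipschitz, and it vanishes at every target of the phase.

Let $x\in\mathcal X_0$ and $\xi=\operatorname{dist}(a,Q)$. Then $\frac12-h\ge\xi$ and $\|a^i\|\le D+\xi$. It follows that $\phi(x)\ge\frac12-h-\xi$, and so
$$0\le-g_0(x)\le2r\phi(x)\qquad(x\in\mathcal X_0).\tag{2}$$
If $x$ was played before the phase, then (1) gives $\phi(x)\ge\xi+D-\frac12(D+\xi)\ge D/2$. Since $\|z-z^\circ\|\le\frac32$, we obtain
$$\|\pi(x_s)\|\le\varrho:=6\sqrt k\qquad\text{for every action }x_s\text{ before the phase}.\tag{3}$$

The next lemma shows that, after the projective map $\pi$, the hull grows by a factor of only $1+O(r)$ per round.

**Lemma 3.** *Let $\nu$ be a seminorm on $\mathbb R^n$ with $\nu\le\|\cdot\|$. If $x_0,\dots,x_t\in\mathcal X_0$ and $x_t\in C_t$, then*
$$\nu(\pi(x_t))\le(1+6r)\max\Big\{1,\ \max_{s<t}\nu(\pi(x_s))\Big\}.$$

*Proof.* Write $x_t=\tilde x+\zeta$, where $\tilde x=\sum_{s<t}\lambda_sx_s$ is a convex combination and $\|\zeta\|\le\sum_s\lambda_s|g_0(x_s)|$. Put $A=w+\phi(\tilde x)$. Since $\phi$ is affine, (2) gives $\|\zeta\|\le2rA$. Hence $w+\phi(x_t)\ge(1-3r)A$.

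The point
$$\pi(\tilde x)=\sum_{s<t}\frac{\lambda_s(w+\phi(x_s))}A\,\pi(x_s)$$
is a convex combination of the $\pi(x_s)$. If $\zeta_z$ denotes the $z$-component of $\zeta$, then
$$\pi(x_t)=\frac A{w+\phi(x_t)}\Big(\pi(\tilde x)+\frac{\zeta_z}A\Big).$$
Therefore
$$\nu(\pi(x_t))\le\frac{\max_{s<t}\nu(\pi(x_s))+2r}{1-3r}.$$
The claim follows because $(1+2r)/(1-3r)\le1+6r$ for $r\le1/18$. ∎

*Proof of Lemma 1.* Call a round *far* if $\|x_t-u_t\|>w\varrho/2$. Note that $m\le m_0\le n\varrho/48$. If the phase has more than $\kappa n/24$ far rounds, then they alone contribute at least $\kappa nw\varrho/48\ge bmw$. We may therefore assume that there are at most $\kappa n/24$ far rounds.

*Step 1: an enclosing ellipsoid of small volume.* During the phase we maintain an ellipsoid $E\supseteq\varrho\mathbb B$ in $\mathbb R^n$, centered at the origin. It contains $\pi(x_s)$ for every action so far, and it contains the current point $2(\bar z-z^\circ)/w$. By (3), we can start from $E=\varrho\mathbb B$.

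If $\|y\|_E\le1+\varepsilon$, then $E$ can be enlarged to contain $y$ while its volume grows by a factor of at most $1+\varepsilon$. To see this, map $E$ linearly to the unit ball and stretch along the image of $y$. There are three kinds of update.

- At the start of a block, the point $2(\bar z-z^\circ)/w$ moves by $12$. The volume grows by a factor of at most $1+12/\varrho$.
- In a far round, we apply Lemma 3 with $\nu=\|\cdot\|_E$, which is allowed because $\varrho\ge1$. The volume grows by a factor of at most $1+6r$.
- In any other round, $2(z_t-\bar z)/w\in\varrho\mathbb B\subseteq E$. Averaging with $2(\bar z-z^\circ)/w$ gives $(z_t-z^\circ)/w\in E$. Since $\phi(x_t)\ge0$, we get $\pi(x_t)\in E$, and no update is needed.

Throughout the phase, it follows that
$$\log\frac{\operatorname{vol}E}{\operatorname{vol}(\varrho\mathbb B)}\le\frac{12m}\varrho+6r\cdot\frac{\kappa n}{24}\le\frac n2.$$

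*Step 2: every block has an unexplored direction.* All semi-axes of $E$ have length at least $\varrho$. By Step 1, at least $n/2$ of them have length at most $e\varrho$. Let $U$ consist of the vectors in the span of these axes that are orthogonal to $\bar z$ and $z^\circ$. Then $\dim U\ge n/2-2\ge d/6$, and $\|\Pi_Uy\|\le e\varrho$ for all $y\in E$. Fact 1 gives a unit $\theta\in U$ with
$$|\theta^\top\pi(x_s)|\le e\varrho\sqrt{36\Lambda/d}=36e\sqrt{k\Lambda/d}\le0.36\,e<1$$
for all earlier actions. This vector is unexplored.

*Step 3: the player cannot catch up within the block.* Let $\theta$ be the unexplored direction chosen by the adversary. Apply Lemma 3 repeatedly with $\nu(y)=|\theta^\top y|$. In every round of the block,
$$|\theta^\top\pi(x_t)|\le(1+6r)^b\le e^{0.6}<2.$$
The new target satisfies $|\theta^\top(\bar z-z^\circ)|=6w$ and $\phi(u_t)=0$. With $\Delta=\|x_t-u_t\|$, we get
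$$6w-\Delta\le|\theta^\top(z_t-z^\circ)|\le2(w+\phi(x_t))\le2w+2\sqrt2\,\Delta.$$
Thus $\Delta\ge w$ in each of the $bm$ rounds of the phase. ∎

## 4 Algorithm

We now show that Theorem 1 is tight. Assume $T\ge\max\{\kappa,2\}$. Given a step size $\eta>0$, set
$$K=\lceil\log_2T\rceil+5,\qquad\gamma=\eta dK,\qquad\omega=20\kappa K^3\sqrt\eta,\qquad W=\frac1{80K\sqrt\gamma}.$$

### 4.1 Description

**Probes.** A probe walks safely from a certified point $p$ toward a new point $q$. It either certifies $q$ or finds a cutting plane. Like a Polyak feasibility step, it evaluates the linearization
$$\hat g_t(x)=g(x_t)+s_t^\top(x-x_t)$$
at a point that was not played.

For $p,q\in\mathbb B$, the procedure $\mathrm{Probe}(p,q)$ goes through a list of pairs $(y,\lambda)$, using one round per pair.

1. First, $\lambda=\max\{\|q-p\|/2,\,1/T\}$ is held fixed while $y$ moves from $p$ to $q$ in $\lceil2\kappa\rceil$ equal steps. Both endpoints are included.
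2. Then $y=q$ is held fixed while $\lambda$ is repeatedly replaced by $\max\{(1-r)\lambda,\,1/T\}$. The list ends with $(q,1/T)$.

For each pair the player plays $x_t=(1-\lambda)y$. If $\hat g_t(y)>0$, the probe stops and returns the *cut* $H=\{x:\hat g_t(x)\le0\}$. If this never happens, the probe *succeeds*.

The following properties are immediate from the definition and from $\hat g_t\le g$.

**Fact 2.** *A probe lasts at most $2\kappa+3+\kappa\log T\le\kappa K$ rounds. Its actions are within $\frac32\|q-p\|+\frac1T$ of both $p$ and $q$. A returned cut contains $\mathcal X$ and excludes $p$ or $q$.*

**Exponential Weights.** The algorithm stores a convex body $P\supseteq\mathcal X$ and a sum $L$ of past cost subgradients. Define
$$\Psi(L,P)=\frac1\gamma\log\int_P\exp\Big(-\gamma L^\top x-\frac{dK}2\|x\|^2\Big)\,dx.$$
Let $\mu$ be the probability measure on $P$ whose density is proportional to the integrand. Denote its mean by $c$ and its covariance by $\Sigma$, and put $M=\gamma\Sigma$.

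**Stages and Legs.** The measure $\mu$ is frozen during a *stage*, and each stage is divided into *legs*. Between legs, an anchor $a_j$ takes a gradient step. Within a leg, the player takes slightly larger gradient steps around the anchor. The difference between the step sizes creates a negative regret term that pays for the probes.

**Transporting a Certified Ball.** The steps within a leg need a certified ellipsoid around the anchor. The algorithm certifies its $2d$ axis directions only once per stage. It then carries the ellipsoid from anchor to anchor by probing points that overshoot the anchor at dyadic scales.

**Algorithm 1.** Start with $P=\mathbb B$ and $L=0$, and repeat the following stage.

1. Compute $c$ and $M$ from $(L,P)$. Set $S=0$ and $a_{-1}=0$.
2. For legs $j=0,1,2,\dots$, as long as $\|S\|_M<W$, do the following.
   - (a) Set $a_j=c-6MS$ and $F=0$. After every round of this leg, add $\ell_t$ to $F$.
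   - (b) Run $\mathrm{Probe}(a_{j-1},a_j)$.
   - (c) If $j\ge1$, run $\mathrm{Probe}\big(a_j,\ a_j+K(a_j-a_{j-m})\big)$ for each $m\in\{1,2,4,\dots\}$ that divides $j$.
   - (d) If $j<d$, run $\mathrm{Probe}\big(a_j,\ a_j\pm64\omega\sqrt d\,M^{1/2}e_{j+1}\big)$ for both signs.
   - (e) If $j\ge d$, play $(1-\frac1T)(a_j-8MF)$ for as long as $\|F\|_M<\omega$.
   - (f) Add $F$ to $S$.
3. Add $S$ to $L$.

If a probe returns a cut $H$, replace $P$ by $P\cap H$, perform 2(f) and 3, and begin a new stage. Steps 2(f) and 3 are also performed when round $T$ ends.

### 4.2 Guarantees

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $T\ge\max\{\kappa,2\}$. In both cases below, $g(x_t)\le0$ for all $t$.*

*(a) With $1/\eta=\max\{\sqrt T,\ 12800\,\kappa K^{9/2}d^{5/4}\}$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le7\sqrt T+O\big(\kappa d^{5/4}\log^{9/2}T\big).$$

*(b) With $1/\eta=\max\{\sqrt{\kappa KT},\ 12800\,\kappa K^4d\}$ and steps 2(c)–(e) omitted, it satisfies*
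$$\mathrm{Reg}_T=O\big(\sqrt{\kappa T\log T}+\kappa d\log^4T\big).$$

Together with Theorem 1, this determines the minimax regret. The short deduction is in Appendix B.2.

**Corollary 1.** *For all $d\ge1$, $\kappa\ge1$ and $T\ge\max\{\kappa d^2,2\}$,*
$$V(T,d,\kappa)=\widetilde\Theta\Big(\sqrt T+\min\{\sqrt{\kappa T},\ \kappa d^{5/4}\}\Big).$$
*In particular, $V(T,d,\kappa)=\widetilde\Theta(\sqrt T+\kappa d^{5/4})$ whenever $T\ge\kappa d^{5/2}$.*

**Remark 3.** Algorithm 1 is deterministic, but it uses exact moments of log-concave measures. Its purpose is to identify the minimax rate, and we make no claim about its running time.

### 4.3 Regret Analysis

The next lemma collects the properties of $\mu$ that we need. It is proved in Appendix B.1.

**Lemma 4.** *Let $\mathcal X\subseteq P\subseteq\mathbb B$ and $\mathcal E=c+\frac16\Sigma^{1/2}\mathbb B$.*

1. *We have $M\preceq\eta I$ and $\mathcal E\subseteq P$.*
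2. *Suppose $\sqrt\gamma\,\|S\|_M\le1/14$. Let $P'=P$, or let $P'=P\cap H$ for a cut $H$ that excludes a point of $\mathcal E$. Then*
$$\Psi(L+S,P')-\Psi(L,P)\le-S^\top c+2\|S\|_M^2-\frac{\mathbf 1\{\mathrm{cut}\}}{10\gamma}.$$
3. *If $\|L\|\le T$, then $\Psi(L,P)-\Psi(0,\mathbb B)\ge-L^\top u-2-\frac5{2\eta}$ for all $u\in\mathcal X$.*

We first prove part (a) of Theorem 2. The choice of $\eta$ gives
$$W^2=\frac1{6400K^3d\eta}\ge2\kappa K^{3/2}d^{1/4},\qquad\omega^2d^{3/2}\le\tfrac1{32}\kappa K^{3/2}d^{1/4}.$$
Since $K\ge6$, it follows that
$$W^2\ge2\kappa K+3\omega^2d^{3/2}.\tag{4}$$

For a round $t$ of leg $j$, define the *reference point* $y_t=a_j-8MF$, using the value of $F$ at the start of the round. Let $F_j$ be the final value of $F$ in leg $j$.

**Lemma 5.** *Every probe endpoint other than $a_{-1}$ lies in $\mathcal E$, and so does every $y_t$. Every cut excludes a point of $\mathcal E$. Each leg has at most $\kappa K^2$ probe rounds. At the start of each round, $\|F\|_M\le\omega$. Finally, $\|F_j\|_M\le2\omega$, and $\|S\|_M\le3W$ at the end of the stage.*

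*Proof.* By the definition of $W$, we have $\mathcal E\supseteq c+13KW\,M^{1/2}\mathbb B$. Every anchor $a_j$ with $j\ge0$ lies in $c+6W\,M^{1/2}\mathbb B$. The corresponding radius is at most $6W+12KW$ in step (c). In step (d) it is at most $70W$, because (4) gives $\omega\sqrt d\le W$. Both radii are at most $13KW$.

All endpoints therefore lie in $\mathbb B$, and Fact 2 applies. A cut never excludes $a_{-1}=0$, so it excludes a point of $\mathcal E$.

A leg has at most $\log_2T+4\le K$ probes, and hence at most $\kappa K^2$ probe rounds. Since $\|\ell_t\|_M\le\sqrt\eta$, we have $\|F\|_M\le\kappa K^2\sqrt\eta\le\omega$ during these rounds. The stopping rules then give the stated bounds on $F$, $F_j$ and $S$. Lastly, $y_t\in c+14W\,M^{1/2}\mathbb B\subseteq\mathcal E$. ∎

Fix a stage with $\tau$ rounds and legs $0,\dots,n$, and let $S$ denote its final sum. We split the cost of the stage as
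$$\sum_t\ell_t^\top x_t\le\underbrace{\sum_t\ell_t^\top y_t}_{\text{Term I}}+\underbrace{\sum_t\|x_t-y_t\|}_{\text{Term II}}.$$

**Term I.** For any vectors $v_i$,
$$2\sum_iv_i^\top M\sum_{i'<i}v_{i'}=\Big\|\sum_iv_i\Big\|_M^2-\sum_i\|v_i\|_M^2.$$
Apply this identity to the $F_j$, and then to the $\ell_t$ within each leg. We get
$$\begin{aligned}\text{Term I}&=S^\top c-3\Big(\|S\|_M^2-\sum_j\|F_j\|_M^2\Big)-4\Big(\sum_j\|F_j\|_M^2-\sum_t\|\ell_t\|_M^2\Big)\\&\le S^\top c-3\|S\|_M^2-\sum_j\|F_j\|_M^2+4\eta\tau.\end{aligned}\tag{5}$$
Every leg with $d\le j<n$ completes step (e). Therefore
$$\sum_j\|F_j\|_M^2\ge(n-d)\,\omega^2.\tag{6}$$

**Term II.** Put $\delta=\omega\sqrt\eta$, so that $20\kappa K^3\delta=\omega^2$. Since $\|Mv\|\le\sqrt\eta\,\|v\|_M$, Lemma 5 gives $\|y_t-a_j\|\le8\delta$. It also gives $\|a_j-a_{j-1}\|\le12\delta$ for $j\ge1$. The lengths $\|q-p\|$ of the probes add up as follows.

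- Step (b) contributes at most $1+12n\delta$.
- Step (c) uses at most $K-1$ values of $m$. Each value gives at most $n/m$ probes of length at most $12Km\delta$.
- Step (d) contributes at most $128d^{3/2}\delta$.

The total length is thus at most $1+12K^2n\delta+128d^{3/2}\delta$.

Every probe of leg $j$ has $a_j$ as an endpoint. By Fact 2, a probe round has $\|x_t-y_t\|\le\frac32\|q-p\|+8\delta+\frac1T$. Any other round has $\|x_t-y_t\|\le\frac1T$. Hence
$$\begin{aligned}\text{Term II}&\le\frac\tau T+\tfrac32\kappa K\big(1+12K^2n\delta+128d^{3/2}\delta\big)+8\kappa K^2(n+1)\delta\\&\le\frac\tau T+2\kappa K+(n+1+d^{3/2})\,\omega^2.\end{aligned}\tag{7}$$

**Combining the Terms.** The multiples of $n$ in (6) and (7) cancel. By (4), what remains satisfies $2\kappa K+(d+1+d^{3/2})\omega^2\le W^2$.

Let $\Delta\Psi$ be the change of $\Psi$ over the stage. Lemma 4(2) applies by Lemma 5, since $3W\sqrt\gamma\le1/14$. Using also $1/(10\gamma)\ge W^2$, we obtain
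$$\sum_t\ell_t^\top x_t+\Delta\Psi\le\Big(4\eta+\frac1T\Big)\tau+W^2-\|S\|_M^2-W^2\,\mathbf 1\{\mathrm{cut}\}.\tag{8}$$

Every stage except the last ends with a cut or with $\|S\|_M\ge W$. In such a stage, the last three terms of (8) have a nonpositive sum. Now sum over the stages, and use Lemma 4(3) and $W^2\le1/(2\eta)$. For every $u\in\mathcal X$,
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\sum_{t=1}^T\ell_t^\top(x_t-u)\le4\eta T+\frac3\eta+3.$$
This proves the regret bound in (a).

For (b), the choice of $\eta$ gives $W^2\ge2\kappa K$. The anchors lie in $\mathcal E$ as before. Each leg is now a single probe, so $\|F\|\le\kappa K$ and $\|F\|_M^2\le\eta\kappa^2K^2\le W^2$. Thus $\|S\|_M\le2W$, and both (5) and Lemma 4(2) still apply.

The first probe of a stage has length at most $1$, and the others have length at most $6\eta\kappa K$. Also $\|y_t-a_j\|\le8\eta\kappa K$. Therefore
$$\text{Term II}\le W^2+\Big(17\eta\kappa K+\frac1T\Big)\tau.$$
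So (8) holds with $21\eta\kappa K$ in place of $4\eta$. The same summation gives $\mathrm{Reg}_T\le21\eta\kappa KT+3/\eta+3$, which proves the regret bound in (b).

### 4.4 Feasibility Analysis

Define the convex set $\mathcal Y=\{y:(1-\frac1T)y\in\mathcal X\}$. It contains the origin.

**Lemma 6.** *If $p\in\mathcal Y\cap\mathbb B$ and $q\in\mathbb B$, then every action of $\mathrm{Probe}(p,q)$ is feasible. If the probe succeeds, then $q\in\mathcal Y$.*

*Proof.* The first action lies between $0$ and $(1-\frac1T)p$, so it is feasible. Suppose the probe continues after playing $x_t=(1-\lambda)y$. Then $\hat g_t(y)\le0$, and also $\hat g_t(0)\le g(0)\le-r$. Since $\hat g_t$ is affine,
$$g(x_t)=\hat g_t(x_t)=(1-\lambda)\hat g_t(y)+\lambda\hat g_t(0)\le-\lambda r.$$
The next action is within $\lambda r$ of $x_t$. Indeed, a step in $y$ has length at most $\|q-p\|/(2\kappa)\le\lambda r$, and a step in $\lambda$ moves the action by at most $\lambda r\|q\|$. As $g$ is $1$-Lipschitz, the next action is feasible. The last action of a successful probe is $(1-\frac1T)q$, so $q\in\mathcal Y$. ∎

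Every probe starts at the origin or at the end of an earlier successful probe. All probe rounds are therefore feasible, which completes the proof of Theorem 2(b). It remains to treat step (e).

**Lemma 7.** *When step (e) is reached in a leg $j\ge d$, we have $a_j+8\omega M^{1/2}\mathbb B\subseteq\mathcal Y$.*

*Proof.* All probes of the current stage have succeeded, so their endpoints lie in $\mathcal Y$. Call an interval $[i,i']\subseteq[0,j]$ with integer endpoints *dyadic* if $i'-i$ is a power of two that divides $i'$. For such an interval, step (c) has certified
$$o=a_{i'}+K(a_{i'}-a_i)\in\mathcal Y.$$
If $a_i+v\in\mathcal Y$, then by convexity
$$a_{i'}+\frac K{K+1}\,v=\frac K{K+1}(a_i+v)+\frac1{K+1}\,o\ \in\ \mathcal Y.$$

Any interval $[i,j]$ is a concatenation of dyadic intervals with at most two of each length, and hence at most $2K$ in total. We have $(\frac K{K+1})^{2K}\ge e^{-2}\ge\frac18$ and $a_j\in\mathcal Y$. Thus $a_i+v\in\mathcal Y$ implies $a_j+v/8\in\mathcal Y$.

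Apply this to the points certified in step (d) of legs $0,\dots,d-1$. It shows that $a_j\pm8\omega\sqrt d\,M^{1/2}e_i\in\mathcal Y$ for $i=1,\dots,d$. The convex hull of the vectors $\pm\sqrt d\,e_i$ contains $\mathbb B$, which proves the lemma. ∎

In step (e) we have $\|F\|_M<\omega$. Lemma 7 gives $a_j-8MF\in\mathcal Y$, so the action is feasible. This completes the proof of Theorem 2. ∎

## 5 Conclusion

We determined the minimax regret of anytime feasible OCO with feedback at the played actions, up to logarithmic factors, for all $T\ge\kappa d^2$. Beyond the usual $\sqrt T$, the regret is of order $\sqrt{\kappa T}$ until $T\approx\kappa d^{5/2}$, and it then saturates at $\kappa d^{5/4}$.

Our results do not give the rate for $T<\kappa d^2$. The lower bound also does not cover randomized players facing an oblivious adversary, or players that may be infeasible with small positive probability.

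## A Comparison with Cumulative Feasibility

The following routine combination of exponential weights and central cuts shows that the extra factor $d^{1/4}$ is caused by the anytime requirement.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $T\ge\max\{\kappa,2\}$. There is a deterministic player with $\sum_{s\le t}g(x_s)\le0$ for every $t$ and $\mathrm{Reg}_T=O(\sqrt T+\kappa d\log T)$.*

*Proof.* Take $1/\eta=\max\{\sqrt T,50\kappa dK\}$, so that $\eta\le\gamma\le1/(50\kappa)$. First play the origin $\lceil\kappa\rceil$ times and discard the costs. This adds at most $2\kappa$ to the regret.

Then proceed in stages, starting from $(L,P)=(0,\mathbb B)$. In each stage, play the mean $c$ once. If $g(c)>0$, cut $P$ with the linearization of $g$ at $c$, and play the origin $\lceil\kappa\rceil$ times. Finally, add the stage's subgradient sum $S$ to $L$.

Every violation is at most $1$. It is preceded by its own group of $\lceil\kappa\rceil$ plays of the origin, which contribute at most $-1$. This proves the constraint guarantee.

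We have $\sqrt\gamma\,\|S\|_M\le3\kappa\gamma\le0.06$, so Lemma 4(2) applies. A stage without a cut satisfies $\sum_t\ell_t^\top x_t+\Delta\Psi\le2\eta$. A stage with a cut satisfies
$$\sum_t\ell_t^\top x_t+\Delta\Psi\le2\kappa+\frac{2(0.06)^2}\gamma-\frac1{10\gamma}\le0.$$
Summing over the stages and applying Lemma 4(3) gives $\mathrm{Reg}_T\le2\eta T+\frac5{2\eta}+2+2\kappa$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 4

We use two published results.

- If a density on a convex body is proportional to $e^{-\psi}$ with $\nabla^2\psi\succeq\beta I$, then its covariance is at most $I/\beta$ (Brascamp and Lieb, 1976).
- Linear images of log-concave measures are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$. It also satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

The tail bound gives $\mathbb E|Y|^i\le e\cdot i!$ for all integers $i\ge1$. Hence, for $0\le s\le1/7$,
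$$\mathbb Ee^{sY}\le1+\frac{s^2}2+\frac{es^3}{1-s}\le e^{s^2}.\tag{9}$$

Next, let $H=\{x:v^\top x\le\beta\}$ be a halfspace that excludes a point of $\mathcal E$. Then $\beta<v^\top c+\frac16\|v\|_\Sigma$. Taking $Y=v^\top(x-c)/\|v\|_\Sigma$ with $x\sim\mu$, we get
$$1-\mu(H)\ge\Pr(Y\ge\tfrac16)\ge\frac1e-\frac16>\frac15.\tag{10}$$

*Part 1.* The covariance bound gives $\Sigma\preceq I/(dK)$, which is $M\preceq\eta I$. If a point of $\mathcal E$ were outside $P$, then a separating halfspace containing $P$ would contradict (10).

*Part 2.* Put $s=\gamma\|S\|_\Sigma=\sqrt\gamma\,\|S\|_M\le1/14$. By Cauchy–Schwarz and (9),
$$\mathbb E_\mu\big[e^{-\gamma S^\top x}\mathbf 1_{P'}\big]\le e^{-\gamma S^\top c}\,e^{2s^2}\sqrt{\mu(P')}.$$
The change in $\Psi$ is $1/\gamma$ times the logarithm of the left side. After a cut, (10) gives $\frac12\log\mu(P')\le-\frac1{10}$. This proves the claim.

*Part 3.* Assumption 2 gives $r\mathbb B\subseteq\mathcal X$. Hence the ball $(1-\frac1T)u+\frac rT\mathbb B$ lies in $\mathcal X\subseteq P$. On this ball, $L^\top x\le L^\top u+2$ and $\|x\|\le1$. The integral defining $\Psi(0,\mathbb B)$ is at most $\operatorname{vol}\mathbb B$. Therefore
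$$\Psi(L,P)-\Psi(0,\mathbb B)\ge-L^\top u-2-\frac{dK/2+d\log(\kappa T)}{\eta dK}.$$
The claim follows from $\log(\kappa T)\le2K$. ∎

### B.2 Proof of Corollary 1

Since $T\ge\kappa d^2$, we have $\kappa d\le\sqrt{\kappa T}$. The upper bound follows by taking the better of the two parts of Theorem 2.

For the lower bound, first take $g(x)=r(\|x\|-1)$ and costs $\pm e_1^\top x$ with independent random signs. The expected regret is the expected absolute value of a sum of $T$ signs, which is $\Omega(\sqrt T)$. This suffices when $\kappa<20$.

If $\kappa\ge20$ and $d\ge10^4\log(\kappa d)$, then Theorem 1 supplies the other term.

In the remaining case, $\kappa\ge20$ and $d=O(\log T)$, so a bound of $\Omega(\kappa)$ suffices. Use $g(x)=r(\|x\|-1)$ and $f_t(x)=-e_1^\top x$. Lemma 2 and induction give $\|x_t\|\le tr$. Every round has nonnegative regret against $e_1$, and each of the first $\lfloor\kappa/2\rfloor$ rounds has regret at least $\frac12$. ∎
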